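# HOW LONG FIELD INDUCTION CAN RUN

Claude

*Autonomous unpublished manuscript*

**Abstract**

The field induction algorithm of Della Pietra, Della Pietra and Lafferty grows a random field by conjoining atomic features with features already in use. We ask how many features it adds, when all fits are exact, before no candidate has positive gain. For strings over a fixed alphabet, with overlapping character classes as atoms, we give $O(n^2)$ training samples on which it adds more than $2^n$ features while the divergence remains $\Omega(n)$. Yet $O(n^4)$ features, each a candidate in its turn, fit these samples exactly. The lower bound holds for every selection rule that adds only candidates of positive gain and refits after each stage.

When features are untied and the $A$ atoms are closed under complement, we show that the original algorithm adds at most $\mathrm{poly}(A,N,D_0)\,A^{\log_2N}$ features on $N$ samples, where $D_0$ is the initial divergence. In this setting, with a uniform initial model, the worst case over instances of size $s$ is $\exp(\Theta(\log^2 s))$. For binary fields with a nearly uniform initial model, the exponent $\log_2N$ is attained up to a factor $1-o(1)$.

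## 1. Introduction

In this paper we study the number of features selected by the induction algorithm of Della Pietra, Della Pietra and Lafferty [5]. They note that $N$ training samples can be memorized with $N+1$ features, and they propose greedy induction as a way to find a more general description. They prove that each round of parameter estimation converges, but give no bound on the number of rounds. We show that no bound polynomial in the size of the input is possible.

A small example shows where the difficulty comes from. Suppose that the letters are $0$, $1$, $*$ and a blank $\circ$, and that the atoms test membership in the classes $\{0,*\}$ and $\{1,*\}$. Both atoms satisfy
$$\alpha(0)+\alpha(1)=\alpha(*)+\alpha(\circ). \tag{1.1}$$
Feature expectations therefore cannot distinguish a star and a blank from a zero and a one. If the data contain runs of stars of every length up to $n$ at every position, a maximum entropy model must give positive probability to all $2^n$ runs of digits, none of which was observed. We arrange that each such run has a continuation that the data rule out, and that ruling it out takes a separate feature.

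Our first result, Proposition 3.1, turns this into an exponential lower bound for a training set of polynomial size. It applies to every rule that adds only candidates of positive gain and then refits. In particular, it is not repaired by replacing the approximate gain with the exact improvement in likelihood, or by adding several useful candidates at once. With tied features, $8n+4$ strings suffice to force more than $2^n$ features.

Our second result, Proposition 4.1, identifies a condition that prevents this. Suppose that features are untied and that the complement of each atom is an atom. When gains are small, the gain of [5] then prefers the rarer of two complementary refinements, and this keeps the run quasi-polynomial. A bound of the same kind holds over a fixed alphabet whenever every single letter is an atom.

The remaining results show that the quasi-polynomial bound is of the right order. Proposition 5.1 does so for a uniform initial model and a growing alphabet. Proposition 5.3 treats ordinary binary fields, with either a slightly perturbed initial model or samples of large multiplicity.

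Section 2 fixes the setting and gives a tool for finding the support of a fitted field. Section 3 contains the exponential example, Section 4 the upper bound, and Section 5 the matching examples. Section 6 discusses earlier work and the questions that remain.

## 2. The Induction Process

This section restates the algorithm and the facts about it that we need. Logarithms are natural unless a base is shown, and $p[g]$ is the expectation of $g$ under $p$.

*2.1 Features and candidates.* Let $\Omega$ be the set of labelings of the vertex set $V$ of a finite graph by a finite alphabet. An *atom* is a nonconstant $\{0,1\}$-valued function of the label at one vertex. We fix a set of $A$ atoms, counted over all vertices. A *feature* is a product of atoms at distinct vertices that form a connected set, its *support*.

Given a set $F$ of *active* features, the *candidates* are the atoms and the products $f\alpha$, where $f\in F$ and $\alpha$ is an atom at a new vertex adjacent to the support of $f$. We call $f$ the *parent* of $f\alpha$.

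On a polygon, a feature is a word of atoms placed on an arc. Its *tied* version is the sum of all its rotations, and tied candidates arise by extending an active word at either end. Features are untied unless we say otherwise.

*2.2 Fits and gains.* Fix a reference distribution $\tilde p$ and a strictly positive initial model $q_0$. For a finite set $F$ of functions on $\Omega$, let $\mathcal P(F)$ be the set of distributions $p$ with $p[f]=\tilde p[f]$ for all $f\in F$. Let $\bar{\mathcal Q}(F)$ be the closure of the family of distributions proportional to $q_0\exp(\sum_{f\in F}\lambda_ff)$.

**Proposition 2.1** ([5, Proposition 4.2]; see also [4]). *The sets $\mathcal P(F)$ and $\bar{\mathcal Q}(F)$ meet in a single point $q_F$, and*
$$D(p\,\|\,q)=D(p\,\|\,q_F)+D(q_F\,\|\,q)\qquad\text{for all }p\in\mathcal P(F),\ q\in\bar{\mathcal Q}(F). \tag{2.1}$$

We call $q_F$ the *fit*. The *gain* of a candidate $g$ is
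$$G(g)=\sup_\lambda\big(\lambda\tilde p[g]-\log q_F[e^{\lambda g}]\big).$$
By concavity, it vanishes exactly when $q_F[g]=\tilde p[g]$. Adding $g$ and refitting lowers $D(\tilde p\,\|\,q_F)$ by at least $G(g)$. For binary $g$, the gain is the divergence between Bernoulli distributions with means $p=\tilde p[g]$ and $x=q_F[g]$ [5, Proposition 3.2]. Thus
$$G(g)=\int_p^x\frac{t-p}{t(1-t)}\,dt\ \ge\ 2(p-x)^2. \tag{2.2}$$

*2.3 Runs.* Call $F$ *stable* if every candidate has gain zero. A *productive rule* starts from $F=\emptyset$ and, as long as $F$ is not stable, adds one or more candidates of positive gain and refits. Its *run length* $T$ is the final size of $F$.

The *Field Induction Algorithm* of [5] adds one candidate of largest gain at each step. Until it first reaches a stable set it is a productive rule, however ties are broken. The same is true of ranking by $|\tilde p[g]-q_F[g]|$, or by the improvement $D(q_{F\cup\{g\}}\|\,q_F)$ after refitting.

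*2.4 The support of a fit.* Let $\mathcal S(F)$ be the union of the supports of the distributions in $\mathcal P(F)$. It contains every training sample, and it contains $\mathcal S(H)$ whenever $F$ lies in the linear span of $H$. A signed measure $\nu$ is *invisible* to $F$ if $\nu[1]=0$ and $\nu[f]=0$ for all $f\in F$.

**Lemma 2.2.**

(1) *The support of $q_F$ is $\mathcal S(F)$.*

(2) *Let $\nu^+$ and $\nu^-$ be nonnegative measures with $\nu^+-\nu^-$ invisible to $F$. If $\nu^-$ is supported in $\mathcal S(F)$, then so is $\nu^+$.*

*Proof.* For $p\in\mathcal P(F)$, equation (2.1) gives $D(p\,\|\,q_F)\le D(p\,\|\,q_0)<\infty$. So $q_F$ is positive wherever $p$ is. Since $q_F\in\mathcal P(F)$, this proves (1). For (2), the measure $q_F+\varepsilon(\nu^+-\nu^-)$ belongs to $\mathcal P(F)$ when $\varepsilon>0$ is small. □

## 3. An Exponential Lower Bound

The main result of this section concerns strings on a polygon, the graph used for spellings in [5].

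**Proposition 3.1.** *Let $n\ge1$ and $L=8n+6$, and let $q_0$ be uniform. On the $L$-gon there are an alphabet of 16 letters, a set of 8 atoms per vertex, and $N=2L(4n+2)$ distinct samples whose empirical distribution $\tilde p$ has the following properties, for tied as well as untied features.*

(1) *Every productive rule has run length $T\ge2^{n+1}-1$.*

(2) *Every fit produced by such a rule satisfies $D(\tilde p\,\|\,q_F)\ge L\log2-\log N$.*

(3) *There is a sequence of at most $7NL^2$ features, each a candidate when it is added, whose fit equals $\tilde p$.*

The sequence in (3) necessarily includes a step of gain zero. We describe the samples and then prove three lemmas.

*3.1 The training set.* A string has two tracks. The second track holds a sign at each vertex. The first holds one of the eight symbols
$$\circ,\quad *,\quad 0,\quad 1,\quad \#,\quad e_0,\quad e_1,\quad e_\#.$$
Two of the atoms at each vertex are the indicators of the two signs. The other six test whether the symbol lies in
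$$K_0=\{0,*\},\qquad K_1=\{1,*\},\qquad K_\#=\{\#\},\qquad K_c'=K_c\cup\{e_c\}\quad(c=0,1,\#).$$
We identify these classes with their indicators. They separate the eight symbols, vanish on $\circ$, and satisfy (1.1). A feature is *plain* if it uses only these six atoms.

Let $\mathcal W$ consist of the empty word and the words
$$\#*^j\ \ (0\le j\le n),\qquad *^j\ \ (1\le j\le n),\qquad *^je_0,\ \ *^je_1\ \ (0\le j<n).$$
Number these words $t=1,\dots,4n+2$. Write the $t$-th word on the first track and pad it with blanks. On the second track put $+$ at positions $0$ and $t$, and $-$ elsewhere. The training set consists of these strings, the strings obtained by reversing all their signs, and all rotations of both.

Since $t<L/2$, the $N$ samples have distinct second tracks. Each second track has an even number of plus signs, so any two differ in at least two places.

**Lemma 3.2.** *If all features in $F$ are plain, then every candidate that is not plain has gain zero.*

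*Proof.* Such a candidate is $f\alpha$, where $f\in F\cup\{1\}$ and $\alpha$ tests one sign. Under both $\tilde p$ and $q_F$, any single sign is uniform and independent of the whole first track. Hence
$$\tilde p[f\alpha]=\tfrac12\tilde p[f]=\tfrac12q_F[f]=q_F[f\alpha].$$
For tied features the same computation applies after summing over rotations. □

*3.2 Strings that cannot be excluded.* Plain features do not constrain the second track, so we ignore that track in the next two lemmas. Write $[z]$ for the string that carries the word $z$ at a given place and blanks elsewhere, and also for the unit mass at that string. Let $\mathcal W'$ be the set of words obtained from those of $\mathcal W$ by replacing any number of stars by the digits $0$ and $1$.

**Lemma 3.3.** *If all features in $F$ are plain, then $[z]\in\mathcal S(F)$ for every $z\in\mathcal W'$ and every placement.*

*Proof.* It suffices to take for $F$ the set of all untied plain features. We use induction on the number of digits in $z$. A word without digits occurs in the training set at every placement.

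Otherwise $z$ is $x0y$ or $x1y$, where $x$, $y$ and $x{*}y$ belong to $\mathcal W'$ and have fewer digits. Keeping $x$ and $y$ in their places, set
$$\nu=[x0y]+[x1y]+[\,]-[x{*}y]-[x]-[y],$$
where $[\,]$ is the blank string. We claim that $\nu$ is invisible. Its total mass is zero, and every plain feature $g$ vanishes on $[\,]$.

If the arc of $g$ contains the position between $x$ and $y$, then $g$ vanishes on $[x]$ and $[y]$, and $\nu[g]=0$ by (1.1). If not, then $g$ takes the same value on $[x0y]$, $[x1y]$, $[x{*}y]$ and $[x{\circ}y]$. This value is $g([x])+g([y])$, because $g$ can equal 1 only when its arc lies within one block of nonblank symbols. Again $\nu[g]=0$.

Lemma 2.2(2) completes the induction. □

*3.3 Features that cannot be omitted.* A plain feature *spells* the word $c_1\cdots c_j$ over $\{0,1,\#\}$ if it has length $j$ and its $i$-th atom is $K_{c_i}$ or $K'_{c_i}$ for each $i$. Each plain feature spells exactly one word.

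**Lemma 3.4.** *Let $F$ be a stable set of plain features. For every binary word $u$ of length at most $n$, some member of $F$ spells $\#u$.*

*Proof.* The symbol $e_\#$ does not occur in the data. The candidates $K_\#$ and $K'_\#$ have gain zero, so $q_F[K_\#'-K_\#]=0$, and therefore $[e_\#]\notin\mathcal S(F)$. The measure $[e_\#]-[\#]$ is invisible to every plain feature that does not spell $\#$. Since $[\#]\in\mathcal S(F)$, Lemma 2.2(2) shows that some member of $F$ spells $\#$.

Now suppose that $f\in F$ spells $\#u$ with $|u|<n$, and let $c\in\{0,1\}$. Extend $f$ on the right by $K'_c$ and by $K_c$. The difference of these two candidates counts the occurrences of $f$ that are followed by $e_c$. There are none in the data, since a sample containing $\#$ contains no $e_c$. By stability the difference has expectation zero under $q_F$ as well. With the word placed under an occurrence of $f$, this gives
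$$[\#ue_c]\notin\mathcal S(F). \tag{3.1}$$

Keeping $u$ in its place, set
$$\nu=[\#ue_c]+[uc]-[\#uc]-[ue_c].$$
Let $i$ and $j$ be the first and last positions of $\#uc$, and let $g$ be an untied plain feature.

- If the arc of $g$ omits $i$ or $j$, the four terms of $\nu[g]$ cancel in pairs.
- If it contains a position outside $[i,j]$, all four terms vanish.
- Otherwise the arc is $[i,j]$. Then $g$ vanishes on $[uc]$ and $[ue_c]$, and it vanishes on the other two strings unless it spells $\#uc$.

Thus $\nu$ is invisible to every plain feature, tied or untied, that does not spell $\#uc$. Its negative terms lie in $\mathcal S(F)$ by Lemma 3.3. If no member of $F$ spelled $\#uc$, Lemma 2.2(2) would contradict (3.1). □

*Proof of Proposition 3.1.* By Lemma 3.2, a productive rule adds only plain features. Lemma 3.4 then gives (1). Under each of its fits the second track is uniform on $2^L$ values, while under $\tilde p$ it is uniform on $N$ values. Divergence does not increase under marginalization, which gives (2).

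For (3), let $Y_\omega$ be the feature stating that the second track is that of the sample $\omega$. Let $Y_{\omega,v}$ state the same at all vertices other than $v$. Take all features $Y_\omega$ and $\alpha Y_{\omega,v}$, where $\alpha$ is a plain atom at $v$, together with their prefixes. There are at most $N(6L+1)L$ of these, and they can be added in order of length.

Suppose that $p$ agrees with $\tilde p$ on these features. The events $Y_\omega$ are disjoint and have probability $1/N$ each, so they carry all the mass of $p$. Distinct samples differ in at least two signs, so $Y_{\omega,v}=Y_\omega$ almost surely. Hence $p[\alpha Y_\omega]=\alpha(\omega)/N$ for every plain atom $\alpha$. On the event $Y_\omega$, each plain atom therefore almost surely takes the value it has at $\omega$. These atoms separate the symbols, so $p=\tilde p$.

In the tied case, both the fit and $\tilde p$ are invariant under rotation. Agreement on a tied feature then implies agreement on each of its placements, and the same argument applies. □

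Tied features have the same expectations if the rotated copies are left out of the training set. For tied features, (1) therefore holds with only $8n+4$ samples.

## 4. An Upper Bound from the Gain

In this section we use the particular form of the gain. Say that the atoms are *$m$-complemented* if, for each atom $\alpha$, the function $1-\alpha$ is a sum of at most $m$ atoms at the same vertex. The case $m=1$ is closure under complement. If every letter is an atom at every vertex, then $m$ can be taken smaller than the size of the alphabet.

**Proposition 4.1.** *Suppose that features are untied and the atoms are $m$-complemented. Let $\tilde p$ be the empirical distribution of $N$ samples, counted with repetition, and let $D_0=D(\tilde p\,\|\,q_0)$. On any graph, and however ties are broken, the Field Induction Algorithm has run length*
$$T\le2\,(A+A^2+32m^4N^2D_0)\,A^{h+1},$$
*where $h=\log_2N$ if $m=1$, and $h=10m^2\log N$ in general.*

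The idea is that a step of small gain must discard a definite share of the samples. Put $\tau=1/(32m^4N^2)$.

**Lemma 4.2.** *Suppose that the algorithm selects $g=f\alpha$ with $f\in F$ and $0<G(g)<\tau$. If $P=\tilde p[f]<1$ and $p=\tilde p[g]>0$, then*
$$P-p\ge\frac{p(1-p)}{4m^2}.$$
*If $m=1$, then also $p\le P/2$.*

*Proof.* Let $x=q_F[g]$. By (2.2), $0<|p-x|<1/(8m^2N)$. Both $p$ and $1-p$ are at least $1/N$, so $t(1-t)\ge p(1-p)/2$ for $t$ between $p$ and $x$. Thus
$$G(g)\le\frac{(p-x)^2}{p(1-p)}.$$

The function $f-g$ is a sum of at most $m$ candidates. Since $q_F[f]=P$, its expectations under $\tilde p$ and $q_F$ are $P-p$ and $P-x$. So one of these candidates, say $g'$, has expectations that differ by at least $|p-x|/m$, and neither exceeds $P-p+|p-x|$. By (2.2),
$$G(g')\ge\frac{(p-x)^2}{2m^2\,(P-p+|p-x|)}.$$
The inequality $G(g')\le G(g)$ now gives $2m^2(P-p+|p-x|)\ge p(1-p)$. The first claim follows because $2m^2|p-x|<1/(4N)\le p(1-p)/2$.

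If $m=1$, then $g'=f-g$, and a change of variable in (2.2) gives
$$G(g')=\int_p^x\frac{t-p}{(P-t)(1-P+t)}\,dt.$$
The two denominators satisfy
$$t(1-t)-(P-t)(1-P+t)=(2t-P)(1-P).$$
If $p>P/2$, then $2p-P\ge1/N$, so this difference is positive for all $t$ between $p$ and $x$. This would give $G(g')>G(g)$, contrary to the choice of $g$. □

*Proof of Proposition 4.1.* Fix a parent for each selected feature that is not an atom. Call a selected feature a *root* if it is an atom, if its gain was at least $\tau$, or if its parent $f$ has $\tilde p[f]=1$.

There are at most $A$ roots of the first kind and at most $D_0/\tau$ of the second. For the third kind, suppose that $f$ is selected with $\tilde p[f]=1$. Its gain is positive, so one of its atoms has expectation less than 1 under the current fit. That atom has expectation 1 under every later fit. Hence there are at most $A$ such features $f$, and they have at most $A^2$ children in all.

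Attach every other selected feature to its parent. This gives a forest in which each node has at most $A$ children. Consider a path $f_0,\dots,f_t$ descending from a root, and put $p_i=\tilde p[f_i]$. For $i<t$ we have $p_i<1$, since $f_{i+1}$ is not a root. We also have $p_i>0$, since otherwise every extension of $f_i$ would have gain zero. So Lemma 4.2 applies to $f_1,\dots,f_{t-1}$.

If $m=1$, each of these steps at least halves $p_i$, and $t-1\le\log_2N$. In general, the lemma gives
$$\frac{P}{1-P}-\frac p{1-p}=\frac{P-p}{(1-P)(1-p)}\ge\frac1{4m^2}\cdot\frac p{1-p}.$$
The odds therefore fall by a factor of at least $1+1/(4m^2)\ge e^{1/(5m^2)}$ at each step. They lie between $1/N$ and $N$, so $t-1\le10m^2\log N$.

Each tree thus has depth at most $h+1$. Since $A\ge2$, it has at most $2A^{h+1}$ nodes. □

## 5. Sharpness of the Upper Bound

We now give two families of examples whose atoms are closed under complement. The first adapts the argument of Section 3. The second follows the greedy choices step by step.

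*5.1 A uniform initial model.* Let the *size* of an instance be the largest of $N$, $A$, $|V|$ and the number of letters.

**Proposition 5.1.** *For every $k\ge2$ there is an instance of size $2^{O(k)}$ on a path, with distinct samples, uniform $q_0$, and atoms closed under complement, on which every productive rule has $T\ge2^{k^2}/k$.*

For uniform $q_0$, an instance of size $s$ has $D_0\le s\log s$. Together with Proposition 4.1, this determines the worst case: over instances of size at most $s$ with uniform $q_0$ and atoms closed under complement, the largest run length of the Field Induction Algorithm is
$$\exp\big(\Theta(\log^2s)\big).$$

For the construction, take a path with $L=2k-1$ vertices and a set of $w=2^{k+1}$ *questions*. A *regular* letter answers each question with a sign. The letter $\oplus$ answers $+$ to all questions, and $\ominus$ answers $-$ to all. For each question $a$, the letter $a^+$ answers $+$ only to $a$, and $a^-$ answers $-$ only to $a$. We call $\{\oplus,\ominus\}$ and $\{a^+,a^-\}$ *opposite* pairs.

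A *pattern* $\pi$ assigns signs to the vertices of an interval, which may be empty. For each question $a$ and pattern $\pi$ there is one further letter $e_{a,\pi}$.

Let $Q_a$ be the set of regular letters that answer $+$ to $a$, and let $Q_{a,\pi}=Q_a\cup\{e_{a,\pi}\}$. The atoms at each vertex are the indicators of these sets and of their complements. We say that they have question $a$, with sign $+$ for the sets and $-$ for the complements. A feature then has a pattern and a *word*, the map from its interval to the questions. It *covers* each restriction of its word to a subinterval.

The samples are of two kinds:

- all strings in $\{\oplus,\ominus\}^L$;
- for each $a$, each $\pi$ and each vertex $v$ outside the interval of $\pi$, all strings that have $e_{a,\pi}$ at $v$, have $\oplus$ or $\ominus$ elsewhere, and disagree with $\pi$ somewhere.

There are at most $3^L$ patterns, so the instance has size $2^{O(k)}$.

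**Lemma 5.2.** *Let $F$ be stable, and let $f\in F\cup\{1\}$ have word $W$ on the interval $I$. Let $v\notin I$ be adjacent to $I$, or arbitrary if $f=1$. For every question $a$, some member of $F$ covers the word that extends $W$ by $a$ at $v$.*

*Proof.* Let $\pi$ be the pattern of $f$, and let $e=e_{a,\pi}$. The extensions of $f$ at $v$ by $Q_{a,\pi}$ and by $Q_a$ differ by the indicator of the event that $f=1$ and $\omega_v=e$. No sample lies in this event. By stability, it is disjoint from $\mathcal S(F)$.

For $i\in I$, let $(b_i,c_i)$ be $(W_i^+,\ominus)$ if $\pi_i=+$, and $(W_i^-,\oplus)$ if $\pi_i=-$. These two letters differ only in their answers to the question $W_i$. Writing $[b]$ for the unit mass at a letter $b$, form the product measure
$$\nu=\bigotimes_{i\in I}\big([b_i]-[c_i]\big)\ \otimes\ \big([e]-[\ominus]\big)_v\ \otimes\bigotimes_{i\notin I\cup\{v\}}[\oplus].$$
It has total mass zero. A feature $g$ has $\nu[g]=0$ unless it asks $W_i$ at each $i\in I$ and $a$ at $v$. So if the lemma fails, $\nu$ is invisible to $F$.

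Expand $\nu$ into point masses. The term $\omega^*$ that has every $b_i$, and has $e$ at $v$, carries coefficient $+1$ and lies in the excluded event. We show that every other term $\omega$ lies in $\mathcal S(F)$, which contradicts Lemma 2.2(2).

If $\omega_v=\ominus$, put $J=\emptyset$. Otherwise $\omega_i=c_i$ for some $i\in I$, and we put $J=\{i,v\}$. Consider two product distributions that agree with $\omega$ on $J$. At each remaining vertex, the first is uniform on $\{\oplus,\ominus\}$, and the second is uniform on the opposite pair containing the letter of $\omega$. The first is supported on samples, because $c_i$ disagrees with $\pi_i$. Every atom has mean $1/2$ on every opposite pair, so the difference of the two distributions is invisible to all features. By Lemma 2.2(2), $\omega\in\mathcal S(F)$. □

*Proof of Proposition 5.1.* Let $F$ be the final set of a productive rule. Let $n_j$ be the number of words of length $j$ that are covered by $F$ and whose interval contains the middle vertex. Lemma 5.2 with $f=1$ gives $n_1=w$.

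Take such a word $W$ of length $j<k$, and a feature covering it. That feature was built one endpoint at a time, through members of $F$. The first feature in this chain that covers $W$ shares an endpoint with $W$. Since $j<k$, the path has a vertex beyond that endpoint. By Lemma 5.2, all $w$ extensions of $W$ to that vertex are covered.

A word of length $j+1$ extends at most two words of length $j$, so $n_{j+1}\ge wn_j/2$. Hence $n_k\ge(w/2)^k=2^{k^2}$. One feature covers at most $k$ of these words, and the bound follows. □

*5.2 Binary fields.* We next take the alphabet $\{-1,+1\}$, with the indicators of the two letters as atoms.

**Proposition 5.3.** *Let $k\ge2$ and $w=2^\ell$ with $\ell\ge1$. On the complete graph with $kw$ binary vertices there are instances of each of the following kinds.*

(a) *There are $M=w2^k$ samples, each occurring once, and $q_0$ is within a factor 2 of uniform at every configuration.*

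(b) *The model $q_0$ is uniform, and there are $M\le kw^22^k$ distinct samples, whose multiplicities have $O(k^4+k\ell)$ bits.*

*In both cases the Field Induction Algorithm has $T\ge(w+1)^k-1$, however ties are broken. After $(w+1)^k-1$ steps the divergence is still at least $kw\log2-\log M-1$. Some sequence of at most $kwM$ features, each a candidate when added, fits the data exactly.*

In case (a), take $k=\ell^2$ and let $\ell\to\infty$. Then $A=2kw$ and $\log_2N=k+\ell$, so Propositions 4.1 and 5.3 give
$$T=A^{(1+o(1))\log_2N}.$$
In case (b), the choice $k=\ell$ gives an input of $2^{O(k)}$ bits with $T\ge2^{k^2}$.

Label the vertices $(i,a)$, where $1\le i\le k$ is the *layer* and $a\in\mathbf F_2^\ell$. Let $\mathcal R$ be the family of the $(w+1)^k$ sets with at most one vertex in each layer. Let $\mathcal R^+$ consist of these sets and their extensions by one vertex. Both families are closed under taking subsets. Define
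$$\chi_S(\omega)=\prod_{v\in S}\omega_v,\qquad\rho(S)=\sum_{(i,a)\in S}(k^2+i).$$
We call $\rho(S)$ the *rank* of $S$. On $\mathcal R$ the rank is at most $2k^3$, and a set with more elements has strictly larger rank.

For a sufficiently large absolute integer constant $C$, put
$$\kappa=2^{-2k-C},\qquad\delta=\kappa^{2k^3+1}(2w)^{-2k},\qquad\gamma=\delta(2w)^k.$$
Then $\gamma\le\kappa$ and $\gamma^2=\delta\kappa^{2k^3+1}$. Let $u$ be the uniform distribution. The constants implied by $O(\cdot)$ in the next lemma are absolute and independent of $C$.

**Lemma 5.4.** *Suppose that $|q_0/u-1|\le\gamma$ and that, for nonempty $S\in\mathcal R^+$,*
$$\tilde p[\chi_S]-q_0[\chi_S]=\begin{cases}\delta\kappa^{\rho(S)}&\text{if }S\in\mathcal R,\\0&\text{otherwise.}\end{cases}\tag{5.1}$$
*Then the first $|\mathcal R|-1$ steps of the algorithm have positive gain, and together they lower the divergence by $O(\gamma^2)$.*

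*Proof.* We maintain the following invariant. There is a family $\Gamma$ with $\emptyset\in\Gamma\subseteq\mathcal R$ such that $F$ consists of one feature on each nonempty set of $\Gamma$, and no set in $\Gamma$ has larger rank than a set in $\mathcal R\setminus\Gamma$.

Such a family is closed under taking subsets. A feature with support $U$ has the form
$$g=2^{-|U|}\sum_{S\subseteq U}\pm\chi_S. \tag{5.2}$$
By triangularity, $F\cup\{1\}$ therefore has the same span as $\{\chi_S:S\in\Gamma\}$.

We first estimate the fit. Put
$$\psi=\delta\sum_{\emptyset\ne S\in\Gamma}\kappa^{\rho(S)}\chi_S,\qquad p'=q_0+\psi u,\qquad q'\propto q_0e^\psi.$$
Here $|\psi|\le\gamma$. We have $p'\in\mathcal P(F)$ by (5.1), and $q'\in\bar{\mathcal Q}(F)$. Also $p'/q'=1+O(\gamma^2)$ pointwise. By (2.1),
$$D(p'\,\|\,q_F)\le D(p'\,\|\,q')\le q'\big[(p'/q'-1)^2\big]=O(\gamma^4).$$
Pinsker's inequality gives $q_F[g]=p'[g]+O(\gamma^2)$ for every feature $g$. By (2.1) again, the total decrease in divergence so far is
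$$D(q_F\,\|\,q_0)\le D(p'\,\|\,q_0)=O(\gamma^2).$$

Now suppose that $\Gamma\ne\mathcal R$, and let $r$ be the least rank in $\mathcal R\setminus\Gamma$. Call the sets of rank $r$ in $\mathcal R\setminus\Gamma$ *due*. They all have the same size $j$, and every set in $\Gamma$ has size at most $j$.

A candidate $g$ has support $U=B\cup\{v\}\in\mathcal R^+$ for some $B\in\Gamma$, so $|U|\le j+1$. We claim that the number $d(U)$ of due subsets of $U$ is 0 or 1. This is clear if $|U|\le j$. If $|U|=j+1$, a due subset must contain $v$, so it is obtained by deleting one vertex of $B$. The vertices of $B$ lie in different layers, so different deletions give different ranks. This proves the claim.

Put $\theta=2^k\kappa=2^{-k-C}$. From (5.1), (5.2) and $\gamma^2\le\delta\kappa^{r+1}$ we obtain
$$\begin{aligned}\tilde p[g]-q_F[g]&=2^{-|U|}\delta\sum_{S\subseteq U,\ S\in\mathcal R\setminus\Gamma}\pm\kappa^{\rho(S)}+O(\gamma^2)\\&=2^{-|U|}\delta\kappa^r\big(\pm d(U)+O(\theta)\big).\end{aligned}$$
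Both expectations equal $2^{-|U|}(1+O(\theta))$. So (2.2) gives
$$\frac{2\,G(g)}{(\delta\kappa^r)^2}=\begin{cases}\dfrac{1+O(\theta)}{2^{|U|}-1}&\text{if }d(U)=1,\\[2mm]O(\theta^2)&\text{if }d(U)=0.\end{cases}$$

Every due set is the support of a candidate, since its proper subsets lie in $\Gamma$. For large $C$ these candidates have positive gain and beat all others. Indeed, a support of size $j+1$ gives at most $\frac12+O(\theta)$ times their gain, and $\theta^2$ is negligible beside $2^{-k}$. The algorithm therefore selects a feature on a due set, and the invariant is preserved. □

*Proof of Proposition 5.3.* For (a), let $\tilde p$ be the law of
$$\omega_{i,a}=(-1)^{y_i+z\cdot a},\tag{5.3}$$
with $y\in\mathbf F_2^k$ and $z\in\mathbf F_2^\ell$ uniform and independent. It is uniform on $w2^k$ configurations. A nonempty $S\in\mathcal R^+$ either meets some layer in exactly one vertex or consists of two vertices of one layer. Averaging over $y$ in the first case, and over $z$ in the second, gives $\tilde p[\chi_S]=0$. The hypotheses of Lemma 5.4 then hold for
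$$q_0=\Big(1-\delta\sum_{\emptyset\ne S\in\mathcal R}\kappa^{\rho(S)}\chi_S\Big)u.$$

For (b), modify (5.3) by choosing one layer uniformly at random and using an independent copy of $z$ in that layer. The resulting law $\mu$ also has $\mu[\chi_S]=0$ for nonempty $S\in\mathcal R^+$. It has at most $kw^22^k$ support points, each of mass at least $1/(kw^22^k)$.

Next we define two signed measures on layer $i$. Let $\eta_i=\kappa^{k^2+i}$. Let $[+]$ and $[-]$ be the unit masses at the two constant labelings of the layer, and let $H$ be the law of one layer under (5.3). Set
$$E_i=\tfrac{1+\eta_i}2[+]+\tfrac{1-\eta_i}2[-],\qquad H_i=H+\tfrac{\eta_i}2\big([+]-[-]\big).$$
Both have total mass 1 and give each label the mean $\eta_i$. A product of two distinct labels has mean 1 under $E_i$ and mean 0 under $H_i$. Define
$$\sigma=\sum_{i=1}^kH_i\otimes\bigotimes_{j\ne i}E_j\ -\ (k-1)\bigotimes_{j=1}^kE_j.$$

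If $S\in\mathcal R$, each of these product measures gives $\chi_S$ the mean $\kappa^{\rho(S)}$, and hence so does $\sigma$. If $S\in\mathcal R^+$ has two vertices in layer $i$, the $i$-th term vanishes and the other $k-1$ terms cancel the last one.

The support of $\sigma$ lies in that of $\mu$, and $|\sigma(\omega)|\le3k$. Since $6k^2w^22^k\delta<1$, the measure
$$\tilde p=(1-\delta)\mu+\delta\sigma$$
is a probability distribution. It satisfies (5.1) with $q_0=u$, and its probabilities have a common denominator of $O(k^4+k\ell)$ bits.

In both cases Lemma 5.4 gives the bound on $T$. It also gives the bound on the divergence, because $D_0\ge kw\log2-\log M-\gamma$. Finally, the indicator of each distinct sample can be built in at most $kw$ steps, and the expectations of these indicators determine $\tilde p$. □

## 6. Earlier Work and Open Questions

We close by comparing these results with related ones and noting their limits.

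*6.1 Greedy selection for exponential models.* Feature induction has been applied to conditional models [2], attribute-value grammars [1] and conditional random fields [12]. Related methods select by gradient [13] or choose among itemsets [11]. We know of no earlier lower bound on the run length of field induction that is superpolynomial in the size of the training set, and of no earlier bound like Proposition 4.1.

For a fixed dictionary and a smooth convex loss, Shalev-Shwartz, Srebro and Zhang [14] show that greedy selection with refitting comes within $\varepsilon$ of a weight vector $\lambda$ in $O(\|\lambda\|_1^2/\varepsilon)$ steps. That argument needs the features of $\lambda$ to be available at every step. Proposition 3.1 shows what can happen when they must first be reached through their parents.

*6.2 Decision trees.* The closest lower bounds are those of Blanc, Lange and Tan [3]. They show that top-down heuristics can build trees superpolynomially larger than the optimal tree, for functions under the uniform distribution on the whole cube. A tree whose splits all separate training samples has at most $N$ leaves, however. Growth that is superpolynomial in $N$ therefore depends on the overlap between features, the property by which [5] distinguishes its method from trees.

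The second track in Section 3 uses the familiar fact that parities give no gain to single variables; see [3, Section 3.1]. On its own, that fact produces only a tie, which a fortunate choice can resolve. Lemma 3.4 postpones the tie for exponentially many steps. The depth bound in Section 4 is in the spirit of the logarithmic rank bound of Ehrenfeucht and Haussler [7], and (5.3) is based on the standard linear construction of pairwise independent bits.

*6.3 Supports and implications.* Lemma 2.2 is standard in substance. The sets $\mathcal S(F)$ are the facial sets of log-linear models [8], and invisible measures play the part of the moves of Diaconis and Sturmfels [6].

It is also known that a small data set can require exponentially many implications to describe its Horn closure [9, 10], and those examples suggested our use of forced continuations. They do not by themselves bound the size of a fitted field, which can exclude configurations through arbitrary linear combinations of its features. The invisible measures in Lemmas 3.4 and 5.2 rule out all such combinations.

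*6.4 Limits and questions.* Our results assume exact expectations and a complete refit after each stage. Most gains in a long run must be very small, since their sum is at most $D_0$. Stopping at a gain threshold shortens the run, but on the example of Section 3 it leaves the divergence at least $L\log2-\log N$. Proposition 4.1 bounds the time to reach a stable set and says nothing about the quality of that set.

Two cases remain open. Our superpolynomial examples for binary fields use either a perturbed initial model or large multiplicities, and we do not know whether both can be avoided. Also, the exponential example does not include single letters among its atoms, as the spelling model of [5] does. For untied features over a fixed alphabet, Proposition 4.1 shows that including them makes the run quasi-polynomial. We do not know whether the same holds for tied features.
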